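# Linear Estimators of Bounded Matrices Are Minimax up to a Constant under Every Loss of Cotype 2

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider the estimation of an arbitrary linear image of a bounded matrix or vector observed in white Gaussian noise. Linear estimators are known to be minimax up to a constant when the problem is diagonal or the target is scalar, and up to logarithmic factors in general. We prove that the logarithms can be removed. The signal set may be the spectral-norm ball, a Schatten-$p$ or $\ell_p$ ball with $p\ge2$, or a more general quadratically convex set. The loss may be any norm of cotype 2, such as the Euclidean, $\ell_1$, or nuclear norm, and the factor depends only on its cotype constant. For the standard losses, a convex program yields such an estimator. We close by showing that the exponents are sharp and that the result fails for arbitrarily colored noise.

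## I. Introduction

Ridge regression, kernel smoothing, and Wiener filtering all return a linear function of the observed responses. A basic question of statistical learning theory is how much is lost by this restriction. Two classical answers say that very little is lost. For a single linear functional on a symmetric convex set, the best linear estimator has mean-square error within a factor $1.25$ of the minimax value [1], [2]. The same factor holds for estimating a whole vector from an orthosymmetric, quadratically convex set [3]. Both proofs reduce the problem to one-dimensional subproblems.

Many learning problems admit no such reduction. The unknown may be a weight matrix of bounded spectral norm, the target may be its predictions on an arbitrary test set, and the error may be measured in $\ell_1$ or in nuclear norm. Juditsky and Nemirovski [4], [5] showed that linear estimators remain nearly minimax in these cases, even under indirect observations. Their factor, the best published one that we know of, grows with the logarithms of the dimensions and of the inverse normalized risk. This leaves open whether the classical constant-factor theory extends to such problems.

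We show that it does when the noise is white. We prove a dimension-free bound for every linear target and every noise level. It holds on the vector sets of [3] and on their matrix counterparts, and it covers every loss of cotype 2, whether or not the loss has a tractable description. For $\ell_p$ or Schatten-$p$ signal balls and $\ell_r$ or Schatten-$r$ losses with $r<\infty$, the answer is complete: linear estimators are always within a constant of minimax if and only if $r\le2\le p$.

## II. Problem Statement

Let $\mathcal X$ be $\mathbb R^n$ or $\mathbb R^{m\times n}$, with Euclidean (Frobenius) norm $|\cdot|$. We observe

$$y=\theta+\sigma\xi,\qquad\theta\in\Theta\subset\mathcal X,\tag{1}$$

where $\sigma>0$ and $\xi$ is standard Gaussian in $\mathcal X$. We wish to estimate $B\theta$, where $B$ is a given linear map into a finite-dimensional space $\mathcal Y$ with norm $\|\cdot\|$ and dual norm $\|\cdot\|^\circ$. An estimator $f$ has risk

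$$\mathcal R(f)=\sup_{\theta\in\Theta}\mathbb E\|f(y)-B\theta\|.\tag{2}$$

We compare the two values

$$\mathcal R_{\rm lin}=\inf_{f\text{ linear}}\mathcal R(f),\qquad\mathcal R_{\rm opt}=\inf_{f\text{ measurable}}\mathcal R(f).\tag{3}$$

Let $\psi$ be a norm on $\mathbb R^N$ that is monotone in the absolute values of the coordinates. We treat two types of signal set.

- **Type V:** $\Theta=\{\theta\in\mathbb R^n:\psi(\theta_1^2,\dots,\theta_n^2)\le1\}$, with $N=n$.
- **Type M:** $\Theta=\{\theta\in\mathbb R^{m\times n}:\psi(\lambda(\theta\theta^T))\le1\}$, with $N=\max(m,n)$ and $\psi$ permutation invariant. Here $\lambda(\cdot)$ lists the eigenvalues in decreasing order, padded with zeros.

The *cotype-2 constant* of the loss is the least $\kappa$ such that

$$\Big(\sum_k\|b_k\|^2\Big)^{1/2}\le\kappa\,\mathbb E\Big\|\sum_kz_kb_k\Big\|\tag{4}$$

for all finite sequences $b_k\in\mathcal Y$. Throughout, the $z_k$ are independent standard Gaussians. Taking a single vector shows that $\kappa\ge\sqrt{\pi/2}>5/4$.

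We make three remarks on these definitions.

(i) The choice $\psi=\|\cdot\|_{p/2}$ gives the $\ell_p$ and Schatten-$p$ balls for $2\le p\le\infty$. These include the cube and the spectral-norm ball.

(ii) For the $\ell_r$ and Schatten-$r$ norms with $1\le r\le2$, $\kappa$ is bounded by an absolute constant [6]. This also follows from Section IV-C.

(iii) Moments of a Gaussian norm are equivalent up to absolute constants (Kahane's inequality). Our upper bounds on $\mathcal R_{\rm lin}/\mathcal R_{\rm opt}$ therefore also hold for root-mean-square risk.

## III. Bounded Priors That Imitate Gaussian Priors

In this section, we build the priors that will bound $\mathcal R_{\rm opt}$ from below.

### A. A Second-Moment Norm

For a square-integrable random element $U$ of $\mathcal X$, define

$$[U]^2=\begin{cases}\psi(\mathbb EU_1^2,\dots,\mathbb EU_n^2)&\text{(Type V)},\\ \max\{\psi(\lambda(\mathbb EUU^T)),\ \psi(\lambda(\mathbb EU^TU))\}&\text{(Type M)}.\end{cases}\tag{5}$$

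A constant $\theta$ satisfies $[\theta]\le1$ exactly when $\theta\in\Theta$. By duality for $\psi$, together with von Neumann's trace inequality for Type M, there is a family $\mathcal Q$ of positive semidefinite quadratic forms such that

$$[U]^2=\sup_{q\in\mathcal Q}\mathbb E\,q(U).\tag{6}$$

For Type V, these forms are $\sum_ic_i\theta_i^2$ with $c\ge0$ in the dual ball of $\psi$. For Type M, they are $\operatorname{tr}(Z\theta\theta^T)$ and $\operatorname{tr}(Z\theta^T\theta)$ with $Z\succeq0$ and $\lambda(Z)$ in that ball. In particular, $[\cdot]$ is a norm and $\Theta$ is convex.

A bounded operator $\Gamma$ on scalar $L^2$ acts on random vectors coordinate by coordinate. Each $q$ is a sum of squares of linear forms, so

$$[\Gamma U]\le\|\Gamma\|_{\rm op}[U].\tag{7}$$

### B. Existing Approaches

The priors that are least favorable for linear estimators are naturally described by a Gaussian $g$ with $[g]\le1$. Such a $g$ need not lie in a bounded multiple of $\Theta$ with high probability. For example, the largest of $n$ independent standard Gaussians has order $\sqrt{\log n}$. In [4], [5], the prior is shrunk until it rarely leaves $\Theta$, which costs a logarithm.

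We clip the prior instead. Clipping is a standard step in proofs of Grothendieck's inequality [7], and Haagerup and Musat [8] clipped singular values to prove noncommutative Khintchine inequalities. Grothendieck-type theorems for norms of Type M go back to Lust-Piquard [9]. For estimation, we must also control the *derivative* of the clipping map, because it determines how much the observation reveals.

### C. Construction of the Prior

**Proposition 1:** Let $\Theta$ be of Type V or M, let $g$ be a centered Gaussian with $[g]\le1$, and let $0<\varepsilon\le1/4$. Put

$$\nu=\lceil\log_2(5/\varepsilon)\rceil,\qquad\tau=\sqrt{12\nu},\qquad a=5\tau.$$

There is a 1-Lipschitz map $\Phi:\mathcal X\to\mathcal X$, almost surely differentiable at $g$ with derivative $J$, such that

1. $\Phi(g)\in a\Theta$ almost surely;
2. $[g-\Phi(g)]\le\varepsilon$;
3. $\mathbb E|(I-J)h|^2\le\varepsilon^2|h|^2$ for every fixed $h\in\mathcal X$. $\square$

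We first analyze a single Gaussian matrix and then treat the two types.

*1) Case of a single block:* Let $G=\sum_lz_lA_l$ satisfy $\mathbb EGG^T\preceq I$ and $\mathbb EG^TG\preceq I$. We use the following moment bound, which follows the pairing argument of Buchholz [10]:

$$\mathbb E(GG^T)^k\preceq(2k-1)!!\,I.\tag{8}$$

Wick's formula writes the left side as a sum over the $(2k-1)!!$ pairings of $2k$ positions. A pairing contributes $\sum A_{l_1}A_{l_2}^T\cdots A_{l_{2k}}^T$, summed over indices that agree on each pair. Read this product from right to left, keeping one tensor factor for each pair that is currently open. A position that opens a pair acts as $w\mapsto\sum_le_l\otimes A_lw$, and a position that closes one acts as $e_l\otimes w\mapsto A_lw$, with $A_l^T$ in place of $A_l$ at even positions. Each map has squared norm $\|\sum A_l^TA_l\|_{\rm op}$ or $\|\sum A_lA_l^T\|_{\rm op}$, which is at most 1. Thus every pairing contributes a contraction, and (8) follows.

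Let $L$ and $L'$ project onto the left and right singular vectors of $G$ with singular value above $\tau$. Since $(2\nu+1)!!\le(3\nu)^\nu$,

$$\tau^2\,\mathbb EL\preceq\mathbb E[GG^TL]\preceq\tau^{-2\nu}\,\mathbb E(GG^T)^{\nu+1}\preceq4^{-\nu}I.\tag{9}$$

The same holds for $L'$ and $G^TG$.

Let $\mathrm{clip}_\tau$ replace each singular value $s$ by $\min(s,\tau)$. This is the Euclidean projection onto the spectral-norm ball of radius $\tau$, so both $\mathrm{clip}_\tau$ and $I-\mathrm{clip}_\tau$ are 1-Lipschitz. The residual $F=G-\mathrm{clip}_\tau(G)$ satisfies $FF^T\preceq GG^TL$ and $F^TF\preceq G^TGL'$. Hence

$$\mathbb EFF^T\preceq4^{-\nu}I,\qquad\mathbb EF^TF\preceq4^{-\nu}I.\tag{10}$$

On each ray in the space of $z$, only finitely many points give a singular value equal to $\tau$. Almost surely, therefore, $G$ has no such singular value. Near such a matrix, $\mathrm{clip}_\tau(X)=\varphi(XX^T)X$ with $\varphi(t)=\min(1,\tau/\sqrt t)$ analytic near the spectrum. So the derivative $J$ exists.

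The matrix $G$ splits into the blocks $LGL'$ and $(I-L)G(I-L')$, and the second block has norm below $\tau$. A small perturbation of that block passes through the clipping unchanged. Thus $I-J$ annihilates $(I-L)h(I-L')$ for every $h$. Since $\|I-J\|_{\rm op}\le1$, (9) gives

$$\mathbb E|(I-J)h|^2\le\mathbb E|Lh|^2+\mathbb E|hL'|^2\le4^{-\nu}|h|^2.\tag{11}$$

*2) Case of Type V:* Clip coordinate $i$ at $\tau(\mathbb Eg_i^2)^{1/2}$, and let $\Phi$ be the identity on coordinates of variance zero. The three claims follow from the monotonicity of $\psi$ and from (10) and (11) for $1\times1$ matrices.

*3) Case of Type M:* Let $P=\mathbb Egg^T$ and $Q=\mathbb Eg^Tg$. For $j\in\mathbb Z$, let $P_j$ and $Q_j$ be their spectral projections for the interval $(4^{-j-1},4^{-j}]$. Write $Q_{\ge j}=\sum_{k\ge j}Q_k$ and $P_{>j}=\sum_{k>j}P_k$. The subspaces

$$P_j\,\mathcal X\,Q_{\ge j}\qquad\text{and}\qquad P_{>j}\,\mathcal X\,Q_j\qquad(j\in\mathbb Z)$$

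are mutually orthogonal, only finitely many are nonzero, and their sum contains $g$ almost surely. Let $\Phi$ act as $\mathrm{clip}_{\tau2^{-j}}$ on each of the two subspaces with index $j$, and as the identity on the orthogonal complement of their sum. Clipping maps each subspace into itself.

The component $g_j=P_jgQ_{\ge j}$ satisfies

$$\mathbb Eg_jg_j^T\preceq P_jPP_j\preceq4^{-j}I,\qquad\mathbb Eg_j^Tg_j\preceq Q_{\ge j}QQ_{\ge j}\preceq4^{-j}I.$$

The same two bounds hold for $P_{>j}gQ_j$. The single-block analysis therefore applies to every component after multiplication by $2^j$. Since $J$ is block diagonal, (11) proves claim 3.

To add up the components, consider random matrices $U_j=P_jU_j$ with both $\mathbb EU_jU_j^T$ and $\mathbb EU_j^TU_j$ bounded by $b^2 4^{-j}I$. We show that $U=\sum_jU_j$ satisfies

$$[U]^2\le\tfrac{16}3\,b^2\,\psi(\lambda(P))\le\tfrac{16}3\,b^2.\tag{12}$$

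Suppose that $\lambda_i(P)\in(4^{-j-1},4^{-j}]$. The vectors annihilated by all $P_k$ with $k<j$ form a subspace of codimension less than $i$. For a unit vector $w$ in it,

$$(\mathbb E|U^Tw|^2)^{1/2}\le\sum_{k\ge j}b\,2^{-k}|P_kw|\le b\,2^{-j}\sqrt{4/3}.$$

By the Courant–Fischer theorem, $\lambda_i(\mathbb EUU^T)\le\frac{16}3b^2\lambda_i(P)$. This also holds when $\lambda_i(P)=0$, because the range of $U$ lies in the range of $P$.

On the other side, $U^TU=\sum_jU_j^TU_j$. Let $m_j=\operatorname{rank}P_j$. The matrix $\mathbb EU_j^TU_j$ has norm at most $b^24^{-j}$ and trace at most $b^24^{-j}m_j$. Therefore, for every $k$,

$$\sum_{i\le k}\lambda_i(\mathbb EU^TU)\le b^2\sum_j4^{-j}\min(k,m_j)=b^2\sum_{i\le k}\ \sum_{j:\,m_j\ge i}4^{-j}\le\tfrac{16}3b^2\sum_{i\le k}\lambda_i(P).$$

The last step uses that $m_j\ge i$ implies $4^{-j}<4\lambda_i(P)$. Ky Fan's dominance theorem now gives (12).

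By transposition, (12) also holds for the second family of subspaces. Apply both bounds to each realization of the clipped components, viewed as constants, with $b=\tau$. Since $2\sqrt{16/3}<5$, this proves claim 1. Apply them to the residuals, with $b=2^{-\nu}$ by (10). This gives $[g-\Phi(g)]\le5\cdot2^{-\nu}\le\varepsilon$, which is claim 2. $\blacksquare$

## IV. Optimality of Linear Estimators

We now use these priors to compare the two values in (3).

### A. Existing Approaches

For Euclidean loss, the van Trees inequality [11] bounds a Bayes risk by correlating the error with a score vector whose conditional mean given $y$ is zero. For a general loss, this requires control of the dual norm of the score. For $\ell_1$ or nuclear loss, that norm can exceed its second-moment scale by another logarithmic factor.

We split the score into a bounded part and a small remainder, using Pisier's approximation of the projection onto linear Gaussian variables [12], [13]. The bounded part is tested against an arbitrary estimator. The remainder is tested against a nearly best *linear* estimator, so its contribution can be absorbed.

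### B. A Dimension-Free Bound

**Proposition 2:** There is an absolute constant $C$ such that, for every $\Theta$ of Type V or M, every $B$, every $\sigma>0$, and every loss with cotype-2 constant $\kappa$,

$$\mathcal R_{\rm opt}\le\mathcal R_{\rm lin}\le C\,\kappa\,\log^{3/2}(2\kappa)\,\mathcal R_{\rm opt}.\tag{13}$$

$\square$

Only the second inequality needs proof. Fix $\varepsilon=1/(20\kappa^2)$.

*1) An upper bound on the linear risk.* Call a finite sequence $(x_k)$ in $\mathcal X$ *admissible* if $\sum_kq(x_k)\le1$ for all $q\in\mathcal Q$. Equivalently, $[\sum_kz_kx_k]\le1$. For linear $u:\mathcal X\to\mathcal Y$, define the norms

$$\beta(u)=\sup_{(x_k)\text{ admissible}}\Big(\sum_k\|ux_k\|^2\Big)^{1/2},\qquad\ell(u)=\mathbb E\|u\xi\|.$$

If a centered Gaussian $\xi'$ has covariance at most $b^2I$, then $b\xi$ is distributed as $\xi'$ plus an independent centered vector. By Jensen's inequality,

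$$\mathbb E\|u\xi'\|\le b\,\ell(u).\tag{14}$$

For any square-integrable $U$, we also have

$$(\mathbb E\|uU\|^2)^{1/2}\le\beta(u)[U],\qquad(\mathbb E\|uU\|^2)^{1/2}\le\kappa\,\ell(u)\sup_{|h|=1}(\mathbb E\langle U,h\rangle^2)^{1/2}.\tag{15}$$

Indeed, if $U$ takes finitely many values $U_k$ with probabilities $\pi_k$, put $x_k=\sqrt{\pi_k}\,U_k$. The first bound follows from the definition of $\beta$, and the second from (4) and (14). The general case follows by approximation in $L^2$.

Let $H$ attain

$$\rho=\min_H\ \{\beta(B-H)+\sigma\ell(H)\}.\tag{16}$$

Every single point of $\Theta$ is an admissible sequence, so $\mathcal R_{\rm lin}\le\mathcal R(H)\le\rho$.

*2) A dual certificate.* As a function of $B$, the minimum in (16) is a norm dominated by both $\beta$ and $\sigma\ell$. By the Hahn–Banach theorem, there is a linear functional $W_0$ with $W_0(B)=\rho$ and $|W_0|\le\min(\beta,\sigma\ell)$.

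Consider the functionals

$$W(u)=\sum_k\langle v_k,ux_k\rangle,\qquad(x_k)\text{ admissible},\quad\sum_k(\|v_k\|^\circ)^2\le1.\tag{17}$$

They form a symmetric set, which is convex because two sequences can be concatenated after scaling by $\sqrt t$ and $\sqrt{1-t}$. Its support function is $\beta$, so its closure is the unit ball dual to $\beta$. A finite-dimensional convex set contains the interior of its closure. Hence $W=\frac34W_0$ has the form (17). Fix such a representation, and note that

$$W(B)=\tfrac34\rho,\qquad|W(u)|\le\sigma\ell(u)\ \text{ for all }u.\tag{18}$$

*3) The prior and its score.* Take $z$ independent of $\xi$ and apply Proposition 1 to $g=\sum_kz_kx_k$. Set $\theta=\Phi(g)$ and $y=\theta+\sigma\xi$. Then $\theta\in a\Theta$ and $[\theta]\le1+\varepsilon$. Define

$$T=\sum_kv_k\big(z_k-\sigma^{-1}\langle Jx_k,\xi\rangle\big).$$

The map $z\mapsto\theta$ is Lipschitz, with $\partial\theta/\partial z_k=Jx_k$ almost everywhere. For smooth compactly supported $\phi$, Gaussian integration by parts in $z_k$ and in $\xi$ gives

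$$\mathbb E[z_k\phi(y)]=\mathbb E\langle\nabla\phi(y),Jx_k\rangle=\sigma^{-1}\mathbb E[\phi(y)\langle Jx_k,\xi\rangle].$$

Consequently, $\mathbb E[T\mid y]=0$.

Let $\bar J=\mathbb EJ$. Since $\xi$ is independent of $z$ and $\mathbb E[z_k\theta]=\bar Jx_k$,

$$\mathbb E\langle T,B\theta\rangle=W(B\bar J)=W(B)-W\big((B-H)(I-\bar J)\big)-W\big(H(I-\bar J)\big).$$

Let $\Lambda$ be the orthogonal projection of $L^2$ onto the linear forms in $(z,\xi)$. We have $\sum_kz_k(I-\bar J)x_k=\Lambda(g-\theta)$. By (7) and claim 2, the sequence $((I-\bar J)x_k/\varepsilon)$ is admissible. The first subtracted term is therefore at most $\varepsilon\beta(B-H)$.

Claim 3 and Jensen's inequality give $\|I-\bar J\|_{\rm op}\le\varepsilon$. By (18) and (14), the second subtracted term is at most $\varepsilon\sigma\ell(H)$. Thus

$$\mathbb E\langle T,B\theta\rangle\ge(\tfrac34-\varepsilon)\rho.\tag{19}$$

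*4) Splitting the score.* By (4) and (17), the functional $\sum_kz_kb_k\mapsto\sum_k\langle v_k,b_k\rangle$ has norm at most $\kappa$ on a subspace of $L^1(\mathcal Y)$. Extending it by Hahn–Banach gives a function $\Psi_1(z)$ with

$$\|\Psi_1\|^\circ\le\kappa,\qquad\mathbb E[z_k\Psi_1]=v_k.$$

Likewise, by (18), the functional $u\xi\mapsto W(u)/\sigma$ has norm at most 1. It gives a function $\Psi_2(\xi)$ with

$$\|\Psi_2\|^\circ\le1,\qquad\mathbb E[\langle h,\xi\rangle\Psi_2]=\sigma^{-1}\sum_k\langle x_k,h\rangle v_k\quad\text{for all }h\in\mathcal X.$$

Put $\Psi=\Psi_1-\Psi_2$, so that $\|\Psi\|^\circ\le2\kappa$ almost surely. Define an operator on scalar $L^2$ by

$$\Delta\phi=-\big\langle(I-J)\,\mathbb E[\phi\,\xi],\ \xi\big\rangle.$$

Claim 3 and Bessel's inequality give $\|\Delta\|_{\rm op}\le\varepsilon$. Direct substitution gives

$$\Lambda\Psi=\sum_kv_k\big(z_k-\sigma^{-1}\langle x_k,\xi\rangle\big),\qquad\Delta\Psi=\sigma^{-1}\sum_kv_k\langle(I-J)x_k,\xi\rangle.$$

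Hence $T=(\Lambda+\Delta)\Psi$.

Next we approximate $\Lambda$ by Pisier's method. Let $D$ be the least positive integer with $D2^{-D}\le\varepsilon$. By Bernstein's inequality, every polynomial $\phi$ of degree at most $D$ satisfies $|\phi'(0)|\le2D\max_{|t|\le1/2}|\phi(t)|$. So there is a signed measure $\mu$ on $[-\frac12,\frac12]$, of total variation at most $2D$, with $\int\phi\,d\mu=\phi'(0)$ for all such polynomials.

Write $\zeta=(z,\xi)$, let $\zeta'$ be an independent copy, and set

$$M_t\phi(\zeta)=\mathbb E_{\zeta'}\,\phi\big(t\zeta+\sqrt{1-t^2}\,\zeta'\big),\qquad S=\int M_t\,d\mu(t).$$

The operator $S$ multiplies Hermite polynomials of degree $k$ by $\int t^kd\mu$. This number is 1 for $k=1$, is 0 for all other $k\le D$, and has absolute value at most $D2^{-D}$ for $k>D$. Thus $\|\Lambda-S\|_{\rm op}\le\varepsilon$. Each $M_t$ is an average, so it preserves pointwise norm bounds. With $\Gamma=\Lambda-S+\Delta$, we obtain

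$$T=S\Psi+\Gamma\Psi,\qquad\|S\Psi\|^\circ\le4D\kappa\ \text{ a.s.},\qquad\|\Gamma\|_{\rm op}\le2\varepsilon.\tag{20}$$

*5) Testing two estimators.* Let $\Pi\phi=\phi-\mathbb E[\phi\mid y]$, an orthogonal projection. Since $\mathbb E[T\mid y]=0$,

$$T=\Pi S\Psi+\Pi\Gamma\Psi.$$

Both terms have conditional mean zero given $y$. When we pair them with $B\theta$, we may therefore subtract a different function of $y$ in each pairing.

For the first term, subtract any estimator $f$ of finite Bayes risk. As $\Pi$ at most doubles an almost-sure norm bound,

$$\mathbb E\langle\Pi S\Psi,B\theta\rangle=\mathbb E\langle\Pi S\Psi,B\theta-f(y)\rangle\le8D\kappa\,\mathbb E\|B\theta-f(y)\|.\tag{21}$$

For the second term, subtract $Hy$. Moving the scalar operators across the pairing and using Cauchy–Schwarz, (7), and (15), we get

$$\begin{aligned}\mathbb E\langle\Pi\Gamma\Psi,B\theta\rangle&=\mathbb E\big\langle\Psi,\ (B-H)\Gamma^*\Pi\theta-\sigma H\,\Gamma^*\Pi\xi\big\rangle\\&\le2\kappa\cdot2\varepsilon\,\big\{(1+\varepsilon)\beta(B-H)+\kappa\sigma\ell(H)\big\}\\&\le4\varepsilon\kappa^2\rho=\rho/5.\end{aligned}\tag{22}$$

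Here we used $1+\varepsilon\le\kappa$. Since $\varepsilon\le1/20$, (19), (21), and (22) yield

$$\mathbb E\|B\theta-f(y)\|\ge\frac{\rho}{16D\kappa}.\tag{23}$$

It remains to pass from $a\Theta$ to $\Theta$. Given an estimator $f_0$ of finite risk on $\Theta$, take an independent copy $\xi'$ of $\xi$ and define

$$f(y)=a\,\mathbb E_{\xi'}f_0\big(y/a+\sigma\sqrt{1-a^{-2}}\,\xi'\big).$$

The argument of $f_0$ is an observation of $\theta/a\in\Theta$ at noise level $\sigma$. By Jensen's inequality, the left side of (23) is at most $a\mathcal R(f_0)$. Hence

$$\mathcal R_{\rm lin}\le\rho\le16\,aD\kappa\,\mathcal R_{\rm opt}.$$

Finally, $a=O(\sqrt{\log(2\kappa)})$ and $D=O(\log(2\kappa))$, which proves (13). $\blacksquare$

### C. Computation of the Estimator

Suppose that the unit ball of $\|\cdot\|^\circ$ is also of Type V or M, with second-moment norm $[\cdot]'$. This covers the $\ell_r$ and Schatten-$r$ losses for $1\le r\le2$. Define

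$$\bar\beta(u)=\sup_{[U]\le1,\ [V]'\le1}\mathbb E\langle V,uU\rangle,\qquad\bar\ell(u)=\sup_{[V]'\le1}\mathbb E\langle V,u\xi\rangle.$$

Each supremum maximizes a linear function of a joint second-moment matrix over a convex set. Relaxations of this kind are used to design estimators in [4], [5].

**Proposition 3:** For such a loss, every minimizer of the convex function

$$H\mapsto\bar\beta(B-H)+\sigma\bar\ell(H)\tag{24}$$

has risk at most $C'\mathcal R_{\rm opt}$, where $C'$ is an absolute constant. $\square$

The proof is the usual truncation argument for the Grothendieck and Khintchine inequalities [7]. Let $\|u\|_\Theta=\max_{\theta\in\Theta}\|u\theta\|$. Choosing norming vectors shows that $\|u\|_\Theta\le\bar\beta(u)$ and $\ell(u)\le\bar\ell(u)$.

For the reverse bounds, only second moments matter, so we may take all variables centered and jointly Gaussian. Apply Proposition 1 with $\varepsilon=1/4$, so that $a$ is an absolute constant. Write $U=U_0+U_1$ and $V=V_0+V_1$, where $U_0$ and $V_0$ are the clipped parts. Then

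$$\mathbb E\langle V,uU\rangle=\mathbb E\langle V_0,uU_0\rangle+\mathbb E\langle V_1,uU\rangle+\mathbb E\langle V_0,uU_1\rangle\le a^2\|u\|_\Theta+\tfrac9{16}\bar\beta(u),$$

$$\mathbb E\langle V,u\xi\rangle\le a\,\ell(u)+\tfrac14\bar\ell(u).$$

Hence $\bar\beta\le\frac{16}7a^2\|\cdot\|_\Theta$ and $\bar\ell\le\frac43a\,\ell$.

The latter bound holds with $z$ in place of $\xi$. Any $V=\sum_kz_kv_k$ with $\sum_k(\|v_k\|^\circ)^2\le1$ has $[V]'\le1$, so it also gives $\kappa\le\frac43a$.

The risk of a linear $H$ lies between the maximum and the sum of $\|B-H\|_\Theta$ and $\sigma\ell(H)$. A minimizer of (24) is therefore within an absolute factor of $\mathcal R_{\rm lin}$, and Proposition 2 completes the proof. $\blacksquare$

For a box or a spectral-norm ball, with Euclidean, $\ell_1$, or nuclear loss, both suprema are semidefinite programs. Dualizing them turns (24) into a single semidefinite program of polynomial size.

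## V. Case Studies

### Study 1 – The Range of Exponents

Nonlinear estimators are known to outperform linear ones on $\ell_p$ balls when the loss exponent exceeds $p$ [14]. With a suitable $B$, the same mechanism excludes every pair of exponents in the following statement that Proposition 2 does not cover.

**Proposition 4:** Fix $1\le p\le\infty$ and $1\le r<\infty$. Let $\Theta$ be an $\ell_p$ or Schatten-$p$ ball, and let the loss be an $\ell_r$ or Schatten-$r$ norm. In each of the four combinations, $\mathcal R_{\rm lin}/\mathcal R_{\rm opt}$ is bounded over all dimensions, $B$, and $\sigma$ if and only if $r\le2\le p$. $\square$

Sufficiency is Proposition 2. For necessity, suppose that $s=\min(p,2)$ is smaller than $t=\max(r,2)$.

Let $d$ be a power of two and take signals in $\mathbb R^d$ or $\mathbb R^{d\times d}$. The ball $\Theta$ contains orthogonal vectors $u_1,\dots,u_d$ whose common length $b$ equals $\max_\Theta|\theta|$. Take the standard basis if $p\le2$ and scaled Hadamard rows if $p>2$, placed on the diagonal in the matrix case. The coefficient vector $c(\theta)=(\langle u_k,\theta\rangle/b^2)_k$ satisfies $\|c(\theta)\|_s\le1$ on $\Theta$. With $\sigma=bd^{-1/t}$, we have $c(y)=c(\theta)+d^{-1/t}z$.

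Set $B\theta=Kc(\theta)$. Here $K$ is the identity if $r>2$, and

$$Kc=\big(2^{-d/r}\langle e,c\rangle\big)_{e\in\{\pm1\}^d}$$

if $r\le2$. For a Schatten loss, place the output on the diagonal. In all cases, $\|Kc\|\le\|c\|_t$ and $\|Ke_k\|=1$.

Let $\hat c$ be a point of the unit $\ell_s$ ball nearest to $c(y)$ in $\ell_\infty$. Its error is at most $2$ in $\ell_s$ and at most $2d^{-1/t}\|z\|_\infty$ in $\ell_\infty$. Interpolating, we find that $K\hat c$ has risk at most

$$2\big(d^{-1/t}\sqrt{2\ln(2d)}\big)^{1-s/t}\longrightarrow0.$$

Now suppose that a linear $H$ has risk at most $1/2$. Then $\|Hu_k-Ke_k\|\le1/2$ for every $k$, and the risk at $\theta=0$ is at least $d^{-1/t}\mathbb E\|\sum_kz_kHu_k\|$.

- If $r\le2$, this is at least $1/(2\kappa)$ by (4).
- If $r>2$, the $k$th entry (or diagonal entry) of $Hu_k$ is at least $1/2$. The corresponding entry of the sum has mean absolute value at least $1/\sqrt{2\pi}$. By Jensen's inequality, the risk is at least $1/\sqrt{2\pi}$.

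In both cases, $\mathcal R_{\rm lin}$ stays bounded away from zero. $\blacksquare$

### Study 2 – Arbitrarily Colored Noise

We show that no absolute constant is possible in the full indirect-observation model of [4], [5], even for the cube and Euclidean loss.

Let $n=2^d$, index the coordinates by $e\in\{\pm1\}^d$, and let $u_k\in\Theta=[-1,1]^n$ record the $k$th sign of $e$. Put $B\theta=(\langle u_k,\theta\rangle/n)_k$. Observe $y=\theta+\omega$, where

$$\omega=d^{-1/2}\sum_kz_ku_k+\eta\,\xi,\qquad\eta>0.$$

Whitening turns this into an indirect observation with standard Gaussian noise. The argument of Study 1 gives $\mathcal R_{\rm lin}\ge1/(2\kappa)$.

Let $w^\perp$ denote the component of $w$ orthogonal to all the $u_k$, and define the norm $N(w)=\|Bw\|_\infty+\eta^{-1/2}|w^\perp|$. Choose $\hat\theta\in\Theta$ to minimize $N(\hat\theta-y)$. The error $w=\hat\theta-\theta$ satisfies $N(w)\le2N(\omega)$. Moreover,

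$$\|Bw\|_1=\max_{e\in\{\pm1\}^d}\langle e,Bw\rangle=\|w-w^\perp\|_\infty\le2+|w^\perp|.$$

It follows that

$$|Bw|^2\le\|Bw\|_\infty\|Bw\|_1\le4N(\omega)\big(1+\sqrt\eta\,N(\omega)\big).$$

As $\eta\to0$, the expectation of the right side tends to $4d^{-1/2}\mathbb E\|z\|_\infty$. For small $\eta$, therefore, $\mathcal R_{\rm lin}/\mathcal R_{\rm opt}=\Omega\big((d/\log d)^{1/4}\big)$.

### Study 3 – Multi-Output Regression

Suppose that we observe $X\theta+\sigma\xi$, where $\theta$ is a weight matrix with $\|\theta\|_{\rm op}\le1$. The design $X$ has full column rank and condition number $\chi$. We wish to predict $a_i^T\theta b_i$ for an arbitrary finite list of test inputs $a_i$ and read-out vectors $b_i$, in mean absolute or root-mean-square error.

The least-squares estimate is a sufficient statistic. It equals $\theta$ plus Gaussian noise with covariance between $\sigma_0^2I$ and $\chi^2\sigma_0^2I$, where $\sigma_0=\sigma/\|X\|_{\rm op}$. Both values in (3) increase with the noise covariance. In model (1), rescaling $\theta$ shows that multiplying the noise level by $\chi$ multiplies $\mathcal R_{\rm lin}$ by at most $\chi$.

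By Proposition 2, some predictor that is linear in the responses is thus within a factor $O(\chi)$ of minimax. The factor does not depend on the dimensions, the sample size, the noise level, or the test set.

## VI. Conclusions

We proved that, in white Gaussian noise, linear estimators are minimax up to a dimension-free factor for every linear target and every loss of cotype 2. The result holds on quadratically convex sets of matrices and vectors, including the spectral-norm ball, and a convex program attains it for the standard losses. It fails for $p<2$, for $2<r<\infty$, and for arbitrarily colored noise.

We did not optimize the constant, and our proof gives a value far above the $1.25$ of the diagonal theory. The best constant and the best dependence on $\kappa$ remain open.

## References

[1] I. A. Ibragimov and R. Z. Khas'minskii, "On nonparametric estimation of the value of a linear functional in Gaussian white noise," *Theory Probab. Appl.*, vol. 29, 1985.

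[2] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, 1994.

[3] D. L. Donoho, R. C. Liu, and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Ann. Statist.*, vol. 18, 1990.

[4] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," *Ann. Statist.*, vol. 46, 2018.

[5] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery from indirect observations," *Math. Stat. Learn.*, vol. 1, 2018.

[6] N. Tomczak-Jaegermann, "The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$," *Studia Math.*, vol. 50, 1974.

[7] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, 2012.

[8] U. Haagerup and M. Musat, "On the best constants in noncommutative Khintchine-type inequalities," *J. Funct. Anal.*, vol. 250, 2007.

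[9] F. Lust-Piquard, "A Grothendieck factorization theorem on 2-convex Schatten spaces," *Israel J. Math.*, vol. 79, 1992.

[10] A. Buchholz, "Operator Khintchine inequality in non-commutative probability," *Math. Ann.*, vol. 319, 2001.

[11] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[12] G. Pisier, "Un théorème sur les opérateurs linéaires entre espaces de Banach qui se factorisent par un espace de Hilbert," *Ann. Sci. École Norm. Sup.*, vol. 13, 1980.

[13] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, 1989.

[14] D. L. Donoho and I. M. Johnstone, "Minimax risk over $\ell_p$-balls for $\ell_q$-error," *Probab. Theory Related Fields*, vol. 99, 1994.
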